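# CONVERGENCE OF A SIGN-ALTERNATING PROXIMAL POINT METHOD FOR STRONGLY REGULAR POTENTIAL MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $T(x)\ni 0$ in a Hilbert space when $T$ is a potential mapping, meaning that a Yosida regularization of $T$ is a Lipschitz gradient near the solution. Subdifferentials of weakly convex functions are of this kind. Our algorithm takes ordinary proximal steps and relaxes them by $+\theta$ and $-\theta$ in turn. For $\theta$ below an explicit bound, we prove that it converges linearly, uniformly over nearby starting points and right sides, if and only if $T$ is strongly regular. Monotonicity and second derivatives are not needed, and the regularity modulus places no restriction on the proximal parameter. Thus strongly regular critical points of weakly convex functions, saddle points included, can be computed from strongly convex subproblems at a rate independent of the dimension. The proof also shows that an injectivity estimate alone makes a potential mapping strongly regular. For locally Lipschitz derivatives we extend this fact to reflexive Banach spaces. Metric regularity does not suffice for uniform convergence, but in finite dimensions it gives local convergence for almost every small right side.

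**Résumé.** Nous étudions l'inclusion $T(x)\ni 0$ dans un espace de Hilbert, lorsqu'une régularisée de Yosida de $T$ est localement un gradient lipschitzien. Les pas proximaux sont relaxés alternativement par $+\theta$ et $-\theta$. Pour $\theta$ inférieur à un seuil explicite, la convergence linéaire locale, uniforme par rapport au point initial et au second membre, équivaut à la régularité forte de $T$. Celle-ci équivaut à son tour à une estimation d'injectivité.

## 1. INTRODUCTION

Let $T$ be a set-valued mapping of a real Hilbert space $X$ into itself, with a zero at $\bar x$. We want to solve

$$T(x)\ni y \tag{1.1}$$

for $y=0$, and more generally for small $y$. Given $\lambda>0$, $\theta>0$ and a point $x_0$, we use the iteration

$$\lambda(p_n-x_n)+T(p_n)\ni y,\qquad x_{n+1}=x_n+(-1)^n\theta\,(p_n-x_n). \tag{1.2}$$

It moves toward the proximal point $p_n$ at even steps and away from it at odd steps.

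Our results concern potential mappings (Definition 2.2). The basic example is $T=\partial f$, where $f$ is proper and lower semicontinuous and $f+\frac\rho2\|\cdot\|^2$ is convex. In that case every $\lambda\ge 2\rho$ and every $\theta\in(0,1)$ are admissible, and $p_n$ is the minimizer of a strongly convex function. For potential mappings and admissible parameters, we prove that (1.2) converges linearly, uniformly for $(x_0,y)$ near $(\bar x,0)$, exactly when $T$ is strongly regular at $\bar x$ for $0$. Here and below, linear convergence means that the errors are bounded by a geometric sequence.

With $(-1)^n\theta$ replaced by $1$, (1.2) is the proximal point algorithm, studied for monotone mappings by Rockafellar [23]. Pennanen [18] replaced monotonicity by strong regularity. Aragón Artacho, Dontchev and Geoffroy [2], whose paper is our starting point, treated metrically regular mappings between Banach spaces and allowed nonlinear proximal terms. For the classical algorithm their theorem requires

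$$\lambda\,\operatorname{reg}T(\bar x|0)<1/2. \tag{1.3}$$

The theory of cohypomonotone operators, which allows positive relaxation factors, imposes a restriction of the same order [3, 5].

Such a restriction leaves the difficulty inside the subproblem. Under (1.3) the subproblem is a small perturbation of (1.1), and in [2] it is solved by iterating $T^{-1}$. If instead $T=\partial f$ and $\lambda$ is large enough to make the subproblem convex, the classical algorithm decreases $f$. It then cannot reach a critical point from any starting point with a lower value, so it is not locally convergent at any saddle point.

Other methods ask for more than regularity. Those of [8, 12] for minimax problems assume weak forms of monotonicity. The analyses of descent on $\|\nabla f\|^2$ in [1, 15] use continuous second derivatives. Newton's method can cycle on a strongly regular Lipschitz equation in one variable, by an example of Kummer; see [13]. To our knowledge, no method using gradients or convex proximal subproblems was known to converge at a dimension-free rate under strong regularity alone, even when $T$ is a Lipschitz gradient.

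Alternation of signs is not our idea. Shugart and Altschuler [25] use it for convex-concave problems, and explain that two opposite gradient steps imitate, by a finite difference, a gradient step on $\|\nabla f\|^2$. The same difference quotient appears in Li and Fukushima [15]. Our contribution is an energy inequality for this iteration that involves no Hessian (Lemma 3.2), together with its exact link to strong regularity. Merit functions made of similar differences of function values occur in [21], and the inequality is related to the descent property of the DC algorithm [19].

The argument also proves the existence of solutions, and so gives an inverse mapping theorem. It is a nonlinear form of the fact that a self-adjoint operator which is bounded below is invertible. In finite dimensions, Kummer's inverse function theorem [14] obtains solvability from injectivity through invariance of domain, which fails in Hilbert space. Nirenberg [16] asked whether a continuous expanding self-mapping of a Hilbert space must be onto when its range has interior; see [4] for differentiable mappings. We obtain a positive answer for locally Lipschitz gradients, with no assumption on the range.

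Section 2 contains definitions and background. The main result, Theorem 3.1, is proved in Section 3. Section 4 examines plain injectivity, reflexive spaces and metric regularity, and ends with an explicit method for strongly regular Karush–Kuhn–Tucker (KKT) systems.

## 2. REGULARITY AND POTENTIAL MAPPINGS

Except in Theorem 4.2, $X\neq\{0\}$ is a real Hilbert space. We write $\operatorname{gph}T$ for the graph of $T$, $B_r(a)$ for a closed ball, and $d(x,K)$ for the distance from $x$ to a set $K$.

**Definition 2.1.** Let $(\bar x,\bar y)\in\operatorname{gph}T$. At $\bar x$ for $\bar y$, the mapping $T$ is

(i) *metrically regular* if, for some $\kappa>0$,

$$d(x,T^{-1}(y))\le\kappa\, d(y,T(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y); \tag{2.1}$$

(ii) *metrically injective* with constant $\kappa$ if

$$\|p-p'\|\le\kappa\|v-v'\| \tag{2.2}$$

for all $(p,v),(p',v')\in\operatorname{gph}T$ near $(\bar x,\bar y)$;

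(iii) *strongly regular* if, for some neighborhood $O$ of $\bar x$, the mapping $y\mapsto T^{-1}(y)\cap O$ is single-valued and Lipschitz continuous on a neighborhood of $\bar y$.

The infimum of the constants in (2.1) is $\operatorname{reg}T(\bar x|\bar y)$. Metric regularity is equivalent to the Aubin property of $T^{-1}$, and properties (i) and (iii) persist at nearby points of the graph [9]. Strong regularity implies (i) and (ii). Property (ii) makes no assertion of solvability: the unilateral shift on $\ell^2$ has it, and its range has empty interior.

**Definition 2.2.** Let $0\in T(\bar x)$ and $\lambda,L>0$. We call $T$ *potential at $\bar x$, with parameter $\lambda$ and constant $L$*, if

$$\operatorname{gph}T\cap W=\{(z-\lambda^{-1}G(z),\,G(z)) : z\in U\}. \tag{2.3}$$

Here $W$ is an open neighborhood of $(\bar x,0)$, $U$ is an open convex neighborhood of $\bar x$, and $G=\nabla\varphi$ is an $L$-Lipschitz gradient on $U$.

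Thus $G$ is a local Yosida regularization of $T$, and $G(\bar x)=0$. The property depends only on the graph near $(\bar x,0)$. Indeed, we may replace $U$ by a smaller ball $U'$ and intersect $W$ with $\{(p,v):p+v/\lambda\in U'\}$.

Near corresponding points of the two graphs, (2.3) reads

$$G^{-1}(v)=T^{-1}(v)+v/\lambda. \tag{2.4}$$

Hence each property in Definition 2.1 holds for $T$ if and only if it holds for $G$ at the corresponding point. The constant in (2.2) changes by at most $1/\lambda$.

The following known facts supply the main examples.

**Proposition 2.3.** *Let $f:X\to\mathbb R\cup\{\infty\}$ be proper and lower semicontinuous.*

*(i) If $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$, and $\lambda\ge2\rho$, then $T=\partial f$ satisfies (2.3) with $U=X$, $W=X\times X$ and $L=\lambda$.*

*(ii) If $X=\mathbb R^d$ and $f$ is prox-regular and subdifferentially continuous at $\bar x$ for $0\in\partial f(\bar x)$, then $\partial f$ is potential at $\bar x$ for every sufficiently large $\lambda$, with $L=\lambda$.*

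*Proof.* In (i), let $\varphi(z)=\min_p\{f(p)+\frac\lambda2\|p-z\|^2\}$ be the Moreau envelope. The minimizer $p$ is characterized by $\lambda(z-p)\in\partial f(p)$, and $\nabla\varphi(z)=\lambda(z-p)$. This gives (2.3). In (ii), add to $f$ the indicator of a small closed ball about $\bar x$. Then (2.3) holds locally by a theorem of Poliquin and Rockafellar [20]; see [24, Proposition 13.37].

In both cases, differences of the relevant graph points satisfy $\langle\Delta p,\Delta v\rangle\ge-\rho\|\Delta p\|^2$, where in (ii) $\rho$ is a constant of prox-regularity. For $z=p+v/\lambda$ it follows that

$$\|\Delta z\|^2\ge(1-2\rho/\lambda)\|\Delta p\|^2+\lambda^{-2}\|\Delta v\|^2 .$$

So $G$ is $\lambda$-Lipschitz when $\lambda\ge2\rho$. $\square$

We use two standard tools. If the derivative $G$ of $\varphi$ is $L$-Lipschitz on a convex set, then on that set

$$|\varphi(z')-\varphi(z)-\langle G(z),z'-z\rangle|\le\tfrac L2\|z'-z\|^2. \tag{2.5}$$

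The other is Ekeland's principle [11], in the following form.

**Lemma 2.4.** *Let $u$ be continuous and bounded below on a closed subset $B$ of a Banach space. Let $a\in B$ and $c>0$. Then some $w\in B$ satisfies $u(w)+c\|w-a\|\le u(a)$ and minimizes $u+c\|\cdot-w\|$ over $B$.*

## 3. CONVERGENCE OF THE SIGN-ALTERNATING ALGORITHM

Let $T$ satisfy (2.3). In (1.2) we always take the local proximal point, for which $(p_n,\,y+\lambda(x_n-p_n))\in W$. Put

$$z_n=x_n+y/\lambda,\qquad t=\theta/\lambda .$$

By (2.3), such a $p_n$ exists exactly when $z_n\in U$. It is then unique, and $\lambda(x_n-p_n)=G(z_n)-y$. The algorithm therefore becomes

$$z_{n+1}=z_n-(-1)^n\,t\,r_n,\qquad r_n=G(z_n)-y. \tag{3.1}$$

**Theorem 3.1.** *Let $X$ be a Hilbert space, let $0\in T(\bar x)$, and let $T$ be potential at $\bar x$ with parameter $\lambda$ and constant $L$. Fix $\theta>0$ with $\alpha:=\theta L/\lambda<1$. The following are equivalent:*

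*(a) $T$ is strongly regular at $\bar x$ for $0$.*

*(b) $T$ is metrically injective at $\bar x$ for $0$.*

*(c) There are $C>0$ and $q\in(0,1)$ such that, for all $(x_0,y)$ near $(\bar x,0)$, the iteration (1.2) is defined for all $n$ and*

$$\|p_n-x_n\|\le Cq^n\|p_0-x_0\| .$$

*If (b) holds with constant $\kappa$, one can take*

$$C^2=\frac{1+\alpha}{1-\alpha},\qquad q^2=1-\frac{1-\alpha}{1+\alpha}\cdot\frac{\theta^2}{(1+\lambda\kappa)^2}. \tag{3.2}$$

*Moreover, $\|x_n-s(y)\|\le(1+\lambda\kappa)\|p_n-x_n\|$, where $s(y)$ is the unique solution of (1.1) near $\bar x$.*

The proof rests on the next lemma, which assumes no regularity. It produces a quantity that is comparable to $\|r_n\|^2$ and never increases.

**Lemma 3.2.** *Let $G=\nabla\varphi$ be $L$-Lipschitz on an open convex set $U$, let $0<\alpha=tL<1$, and let $z_n$ follow (3.1). Put $\psi=\varphi-\langle y,\cdot\rangle$ and $\sigma_n=(-1)^{n+1}$. When $z_n,z_{n+1}\in U$, define*

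$$E_n=\sigma_n\big(\psi(z_{n+1})-\psi(z_n)\big)-\tfrac t2\|r_n\|^2 .$$

*Then*

$$\tfrac t2(1-\alpha)\|r_n\|^2\le E_n\le\tfrac t2(1+\alpha)\|r_n\|^2. \tag{3.3}$$

*If also $z_{n+2}\in U$, then*

$$E_n-E_{n+1}\ge\tfrac t2(1-\alpha)\|r_{n+1}-r_n\|^2. \tag{3.4}$$

*Proof.* We have $\nabla\psi(z_n)=r_n$ and $z_{n+1}-z_n=\sigma_ntr_n$. By (2.5), the number $\sigma_n(\psi(z_{n+1})-\psi(z_n))$ differs from $t\|r_n\|^2$ by at most $\frac t2\alpha\|r_n\|^2$. This is (3.3).

Since $\sigma_{n+1}=-\sigma_n$, the value $\psi(z_{n+1})$ cancels when we subtract:

$$E_n-E_{n+1}=\sigma_n\big(\psi(z_{n+2})-\psi(z_n)\big)-\tfrac t2\|r_n\|^2+\tfrac t2\|r_{n+1}\|^2 .$$

Also $z_{n+2}-z_n=\sigma_nt(r_n-r_{n+1})$, so (2.5) gives

$$\sigma_n\big(\psi(z_{n+2})-\psi(z_n)\big)\ge t\langle r_n,r_n-r_{n+1}\rangle-\tfrac t2\alpha\|r_n-r_{n+1}\|^2 .$$

Now (3.4) follows from the identity

$$\langle r_n,r_n-r_{n+1}\rangle-\tfrac12\|r_n\|^2+\tfrac12\|r_{n+1}\|^2=\tfrac12\|r_n-r_{n+1}\|^2 .\qquad\square$$

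By (3.4), the energy can stall only when $G$ takes nearly the same value at two consecutive iterates. Quantitative injectivity rules this out while the residual is not small.

**Proposition 3.3.** *In the setting of Lemma 3.2, suppose that $G$ is injective on $U$ and that its inverse is uniformly continuous on $G(U)$. Assume one of the following:*

*(i) $G(\bar x)=0$ for some $\bar x\in U$, and $(z_0,y)$ is sufficiently near $(\bar x,0)$;*

*(ii) $U=X$, and $z_0$ and $y$ are arbitrary.*

*Then the sequence (3.1) stays in $U$ and converges to a point $z^*\in U$ with $G(z^*)=y$. If $\|G(z)-G(z')\|\ge\mu\|z-z'\|$ on $U$ for some $\mu>0$, then*

$$\mu\|z_n-z^*\|\le\|r_n\|\le Cq^n\|r_0\|,\qquad C^2=\frac{1+\alpha}{1-\alpha},\quad q^2=1-\frac{1-\alpha}{1+\alpha}\,\mu^2t^2. \tag{3.5}$$

*Proof.* Suppose that $z_0,\dots,z_n\in U$. If $n\ge1$, Lemma 3.2 gives $E_{n-1}\le E_0$, and hence $\|r_{n-1}\|\le C\|r_0\|$. The Lipschitz property gives $\|r_n\|\le(1+\alpha)\|r_{n-1}\|$. Thus

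$$\|r_n\|\le2C\|r_0\|, \tag{3.6}$$

which is also true for $n=0$.

In case (i), choose $a>0$ with $B_{2a}(\bar x)\subset U$. Choose $\delta>0$ such that every $z\in U$ with $\|G(z)\|\le\delta$ lies in $B_a(\bar x)$. For $(z_0,y)$ near $(\bar x,0)$ we have

$$z_0\in U,\qquad \|y\|+2C\|r_0\|\le\delta,\qquad 2Ct\|r_0\|\le a .$$

Then (3.6) yields $z_n\in B_a(\bar x)$ and $z_{n+1}\in B_{2a}(\bar x)\subset U$. By induction, all the iterates lie in $B_a(\bar x)$. In case (ii) this step is unnecessary.

Since $E_n\ge0$, summing (3.4) shows that $G(z_{n+1})-G(z_n)\to0$. By uniform continuity of the inverse,

$$t\|r_n\|=\|z_{n+1}-z_n\|\to0 .$$

So $G(z_n)\to y$. Using uniform continuity again, we see that $(z_n)$ is a Cauchy sequence. Its limit $z^*$ lies in $U$ and satisfies $G(z^*)=y$.

Under the last assumption, $\|r_{n+1}-r_n\|\ge\mu t\|r_n\|$. Then (3.3) and (3.4) give $E_{n+1}\le q^2E_n$, and a second use of (3.3) gives (3.5). $\square$

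*Proof of Theorem 3.1.* The implication (a) $\Rightarrow$ (b) is immediate.

Assume (b). By (2.4), on a smaller open ball $U'$ about $\bar x$ we have

$$\|G(z)-G(z')\|\ge\mu\|z-z'\|,\qquad \mu=(\kappa+1/\lambda)^{-1}.$$

Apply Proposition 3.3(i) on $U'$. It shows that $G(U')$ contains a neighborhood of $0$. Hence $G$ is strongly regular at $\bar x$, and so is $T$. This proves (a). Since $\mu t=\theta/(1+\lambda\kappa)$ and $r_n=\lambda(x_n-p_n)$, estimate (3.5) gives (c) with the constants (3.2). It also gives the final assertion, because $s(y)=z^*-y/\lambda$ and so $x_n-s(y)=z_n-z^*$.

Now assume (c), and fix $m$ with $Cq^m\le1/2$. Given $z,z'$ near $\bar x$, choose

$$y=G(z)-(z-z')/t,\qquad x_0=z-y/\lambda. \tag{3.7}$$

Then $(x_0,y)$ is near $(\bar x,0)$, and the first two points of (3.1) are $z_0=z$ and $z_1=z'$. Put $\delta_n=\|r_{n+1}-r_n\|$. Since $\|z_{n+2}-z_n\|=t\delta_n$, we have $\|r_{n+2}-r_n\|\le\alpha\delta_n$, and therefore $\delta_{n+1}\le2\delta_n$. By (c), $\|r_m\|\le\|r_0\|/2$. Consequently

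$$\frac{\|z-z'\|}{2t}=\frac{\|r_0\|}2\le\|r_m-r_0\|\le2^m\delta_0=2^m\|G(z)-G(z')\| .$$

Thus $G$ is metrically injective at $\bar x$, and (2.4) gives (b). $\square$

When the hypotheses hold globally, so does the conclusion, and the existence of a zero need not be assumed.

**Corollary 3.4.** *Let $X$ be a Hilbert space and $0<\varepsilon<1$.*

*(i) Let $f$ and $\lambda$ be as in Proposition 2.3(i), and let (2.2) hold on the whole graph of $\partial f$. Then $\partial f(x)\ni y$ has exactly one solution for every $y$. The iteration (1.2) with $\theta=1/2$ converges to it from every $x_0$, and $\|p_n-x_n\|\le\varepsilon\|p_0-x_0\|$ whenever*

$$n\ge24(1+\lambda\kappa)^2\ln(\sqrt3/\varepsilon).$$

*(ii) Let $G=\nabla\varphi$ satisfy $\mu\|z-z'\|\le\|G(z)-G(z')\|\le L\|z-z'\|$ on $X$, with $\mu>0$. Then $G$ is bijective. The explicit iteration (3.1) with $t=1/(2L)$ converges to $G^{-1}(y)$ from every $z_0$, and $\|r_n\|\le\varepsilon\|r_0\|$ whenever*

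$$n\ge24(L/\mu)^2\ln(\sqrt3/\varepsilon).$$

*Proof.* Apply Proposition 3.3(ii) with $\alpha=1/2$. Then $C=\sqrt3$ and $q^2=1-\mu^2/(12L^2)$. In (i) we have $L=\lambda$ and $L/\mu=1+\lambda\kappa$. $\square$

The quadratic dependence is exact for this algorithm: for $T(x)=x/\kappa$, two steps multiply the error by $1-\theta^2/(1+\lambda\kappa)^2$. We do not know whether another method can do better on the whole class. Symmetric linear systems give a lower bound that is linear in the condition number [6].

The potential structure cannot be dropped. If $T$ is the rotation of the plane through a right angle and $\lambda>1$, the eigenvalues $s$ of its Yosida regularization satisfy $\operatorname{Re}s^2<0$. Then $|1-t^2s^2|>1$, and (1.2) diverges.

On the other hand, the theorem covers mappings that no linear preconditioner makes strictly monotone.

**Example 3.5.** Identify $\mathbb R^2$ with $\mathbb C$, and let $\varphi(z)=\frac12\operatorname{Re}(z^2|z|^{i\beta})$ with $\varphi(0)=0$ and $\beta>0$ small. Then

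$$G(z)=\overline{z|z|^{i\beta}}+\frac\beta2\operatorname{Re}\big(iz^2|z|^{i\beta}\big)\frac z{|z|^2}.$$

The mappings $z\mapsto z|z|^{\pm i\beta}$ are mutually inverse and $(1+\beta)$-Lipschitz. The second term has Lipschitz constant $O(\beta)$. So Corollary 3.4(ii) applies. However, $G(kz)=-kG(z)$ for $k=e^{-\pi/\beta}$. It follows that the Clarke Jacobian of $G$ at $0$ contains the zero matrix, and that no matrix $M$ makes $\langle MG(z),z\rangle$ positive for all small $z\ne0$.

## 4. INJECTIVITY AND METRIC REGULARITY

In finite dimensions, convergence without a rate also has an exact characterization.

**Theorem 4.1.** *Let $X=\mathbb R^d$, and let $T$ and $\theta$ be as in Theorem 3.1. The iteration (1.2) is defined and converges for all $(x_0,y)$ near $(\bar x,0)$ if and only if $T$ is locally injective, meaning that graph points $(p,v)$ and $(p',v)$ near $(\bar x,0)$ always have $p=p'$. In that case the limit solves (1.1).*

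*Proof.* By (2.4), $T$ is locally injective if and only if $G$ is injective near $\bar x$. If it is, then $G$ restricted to a small compact ball has a uniformly continuous inverse, and Proposition 3.3 applies on the interior of that ball.

Otherwise there are points $z\ne z'$ arbitrarily near $\bar x$ with $G(z)=G(z')$. With the choice (3.7), the sequence (3.1) is $z,z',z,z',\dots$, which does not converge. $\square$

For single-valued derivatives, the implication (b) $\Rightarrow$ (a) of Theorem 3.1 extends beyond Hilbert spaces. The proof again uses a difference of function values.

**Theorem 4.2.** *Let $U$ be a nonempty open subset of a reflexive Banach space $X$. Let $\varphi:U\to\mathbb R$ have a locally Lipschitz derivative $G:U\to X^*$ such that*

$$\|G(x)-G(x')\|\ge\mu\|x-x'\|\quad\text{for all }x,x'\in U,$$

*where $\mu>0$. Then $G(U)$ is open, and $G$ is strongly regular at every point. If $U=X$, then $G$ is onto $X^*$.*

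*Proof.* By Troyanski's renorming theorem, a reflexive space has an equivalent norm whose dual norm is Fréchet differentiable away from $0$; see [7, Chapter VII]. We use such a norm, which changes only the constants. Fix $a\in U$ and a ball $B_R(a)\subset U$ on which $G$ is $L$-Lipschitz, with $L\ge\mu$.

Let $B_{2r}(x)\subset B_R(a)$, and let $e\in X$ be a unit vector. We claim that there is $w$ with

$$\|w-x\|=r,\qquad\langle G(w)-G(x),e\rangle\le-\mu r/4. \tag{4.1}$$

Put $s=\mu r/(4L)$ and $u(w)=(\varphi(w+se)-\varphi(w))/s$. On $B_r(x)$,

$$\|u'(w)\|=\|G(w+se)-G(w)\|/s\ge\mu,\qquad |u(w)-\langle G(w),e\rangle|\le Ls/2 .$$

Apply Lemma 2.4 to $u$ on $B_r(x)$, starting from $x$, with $c=\mu/2$. The resulting point $w$ cannot be interior, for then $\|u'(w)\|\le\mu/2$. Hence $\|w-x\|=r$ and $u(w)\le u(x)-\mu r/2$. Since $Ls=\mu r/4$, this proves (4.1).

Now let $\|G(a)-y\|<\mu R/8$. Apply Lemma 2.4 to $\|G(\cdot)-y\|$ on $B_R(a)$, starting from $a$, with $c=\mu/8$. We obtain an interior point $x$ that minimizes $\|G(\cdot)-y\|+\frac\mu8\|\cdot-x\|$.

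Suppose that $G(x)\ne y$. The derivative of the dual norm at $G(x)-y$ is a unit vector $e\in X^{**}=X$. For small $r$, take $w$ as in (4.1). Since $\|G(w)-G(x)\|\le Lr$,

$$\|G(w)-y\|\le\|G(x)-y\|-\mu r/4+o(r).$$

This contradicts the minimality of $x$. So $G(x)=y$, and $G(U)$ is open. The inverse is Lipschitz on $G(U)$ by hypothesis, which gives strong regularity.

If $U=X$, the hypothesis and the continuity of $G$ make $G(X)$ closed as well. Hence $G(X)=X^*$. $\square$

Reflexivity cannot be omitted. If $Y$ is not reflexive, the function $\varphi(y,y^*)=\langle y^*,y\rangle$ on $Y\times Y^*$ has a linear derivative that is bounded below but does not map onto $Y^*\times Y^{**}$.

We turn to metric regularity, the main assumption of [2]. It cannot replace strong regularity in Theorem 3.1, and the obstacle is not specific to (1.2). The following example is similar to a piecewise quadratic one in [13].

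**Example 4.3.** In polar coordinates $(r,\omega)$ on $\mathbb R^2$, let $f=r^2\cos3\omega$ and $T=\nabla f$. In complex notation,

$$T=re^{i\omega}(2\cos3\omega-3i\sin3\omega).$$

This mapping is Lipschitz and positively homogeneous, and $\|T(x)\|\ge2\|x\|$. It has winding number $-2$, so it takes every direction. Away from the origin the Hessian is bounded and has determinant $-14\cos^23\omega-9\sin^23\omega\le-9$.

These facts give a constant $c>0$ such that, wherever $T(x)\ne y$, the function $\|T(\cdot)-y\|$ decreases at rate at least $c$ in some direction. By Lemma 2.4, $T$ is metrically regular.

Now $f$ is symmetric about the horizontal axis, and $T(\xi,0)=(2|\xi|,0)$. Take $y=(-\varepsilon,0)$ with $\varepsilon>0$, and start on that axis. Gradients, and proximal points of strongly convex subproblems, then remain on the axis, as do all their linear combinations. The axis contains no solution.

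Nevertheless, in finite dimensions a metrically regular potential mapping is strongly regular for almost all small right sides. Generic strong regularity is known for subdifferentials of semialgebraic functions [10], and the passage from metric to strong regularity for definable prox-regular functions is studied in [17]. No definability is assumed below.

**Theorem 4.4.** *Let $X=\mathbb R^d$, let $T$ and $\theta$ be as in Theorem 3.1, and let $T$ be metrically regular at $\bar x$ for $0$. Then there are $a>0$ and a closed set $N$ of Lebesgue measure zero with the following property. For every $y\notin N$ near $0$, the set $T^{-1}(y)\cap B_a(\bar x)$ is nonempty and finite, and $T$ is strongly regular at each of its points for $y$. The iteration (1.2) converges linearly to each such point when started sufficiently near it.*

*Proof.* By (2.4), $G$ is metrically regular at every point of a closed ball $B\subset U$ about $\bar x$. We claim that $G$ is strongly regular at every point of $B$ where it is differentiable.

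Granting this, the points of $B$ where strong regularity fails form a compact set $\Sigma$, which is null by Rademacher's theorem. So $N=G(\Sigma)$ is compact and null. For $y\notin N$, the set $G^{-1}(y)\cap B$ is compact and discrete, hence finite. For small $a$ and $y$, (2.4) transfers these conclusions to $T$, and metric regularity gives the existence of a solution. Convergence follows from Proposition 3.3 applied to $G-y$.

To prove the claim, translate and subtract a linear function from $\varphi$, so that the point is $0$ and $G(0)=0$. Metric regularity makes $H=G'(0)$ surjective, hence invertible. For a small $b>0$, put $S(v)=G^{-1}(v)\cap B_b(0)$. Then all points of $S(v)$ have the form $H^{-1}v+o(\|v\|)$.

By metric regularity there are $\kappa,r>0$ such that $S(v)\ne\emptyset$ on $B_r(0)$, and such that for $v,v'\in B_r(0)$ and $z\in S(v)$,

$$\text{some }z'\in S(v')\text{ satisfies }\|z'-z\|\le\kappa\|v'-v\|. \tag{4.2}$$

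Define

$$h(z)=\langle G(z),z\rangle-\varphi(z),\qquad D(v)=\max_{S(v)}h-\min_{S(v)}h .$$

By (4.2), $D$ is continuous on $B_r(0)$. For any $z,z'$ near $0$, (2.5) can be rewritten as

$$|h(z')-h(z)-\langle G(z')-G(z),z\rangle|\le\tfrac L2\|z'-z\|^2. \tag{4.3}$$

Let $z_1,z_2\in S(v)$ satisfy $h(z_1)-h(z_2)=D(v)$. Then (4.3) gives

$$D(v)\le\tfrac L2\|z_1-z_2\|^2=o(\|v\|^2). \tag{4.4}$$

Applying (4.2) and (4.3) to each of $z_1$ and $z_2$, we get, whenever $v+w\in B_r(0)$,

$$D(v+w)\ge D(v)+\langle w,z_1-z_2\rangle-L\kappa^2\|w\|^2. \tag{4.5}$$

Thus, at an interior point where $D>0$, the function $\sqrt D$ increases in the direction of $z_1-z_2$ at rate at least

$$\frac{\|z_1-z_2\|}{2\sqrt{D(v)}}\ge\frac1{\sqrt{2L}} .$$

Put $\gamma=1/(2\sqrt L)$, which is smaller than this rate. By (4.4), we may shrink $r$ so that $\sqrt D\le\gamma r/2$ on $B_r(0)$. Suppose that $D(v_0)>0$ for some $v_0\in B_{r/2}(0)$. Then $\sqrt{D(v)}-\gamma\|v-v_0\|$ has a positive maximum over $B_r(0)$, and it is nonpositive on the boundary. So the maximum is attained at an interior point with $D>0$, contradicting the rate just found.

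Hence $D=0$ on $B_{r/2}(0)$. For $\|v\|<r/2$, inequality (4.5) now applies to any two points of $S(v)$ and forces them to coincide. Together with (4.2), this proves the claim. $\square$

We close with an application to the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)\in K. \tag{4.6}$$

Here $X$ and $Y$ are Hilbert spaces, $K\subset Y$ is nonempty, closed and convex, and $f:X\to\mathbb R$ and $c:X\to Y$ have locally Lipschitz derivatives. Let $N_K$ be the normal cone mapping and $P_K$ the projection onto $K$. The KKT pairs of (4.6) are the zeros of

$$T(x,u)=\big(\nabla f(x)+c'(x)^*u,\;c(x)-N_K^{-1}(u)\big).$$

For twice continuously differentiable data, strong regularity of $T$ is Robinson's condition [22]. Define

$$G(x,u,w)=\big(\nabla f(x)+c'(x)^*u,\;\;c(x)+u-w,\;\;w-P_K(w)-u\big).$$

**Proposition 4.5.** *Let $T$ be strongly regular for $0$ at a KKT pair $(\bar x,\bar u)$, and put $\bar z=(\bar x,\bar u,c(\bar x)+\bar u)$. Let $L$ be a Lipschitz constant of $G$ near $\bar z$, and let $0<t<1/L$. Then the iteration*

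$$z_{n+1}=z_n-(-1)^n\,t\,G(z_n)$$

*converges linearly to $\bar z$ from every sufficiently close starting point.*

*Proof.* The mapping $G$ is locally Lipschitz, vanishes at $\bar z$, and is the gradient of

$$\varphi(x,u,w)=f(x)+\langle u,c(x)-w\rangle+\tfrac12\|u\|^2+\tfrac12d(w,K)^2 .$$

By Proposition 3.3, it suffices to show that $G$ is metrically injective at $\bar z$.

Write $G(x,u,w)=(a,b,e)$. Then $u+e=w-P_K(w)\in N_K(P_K(w))$ and $P_K(w)=c(x)-b-e$. Therefore

$$(a+c'(x)^*e,\;b+e)\in T(x,u+e).$$

Let $M$ bound both $\|c'\|$ and the Lipschitz constant of $c'$ near $\bar x$. For two triples near $\bar z$, with differences denoted by $\Delta$, (2.2) gives

$$\|(\Delta x,\Delta u+\Delta e)\|\le\kappa\big(\|\Delta a\|+\|\Delta b\|+(M+1)\|\Delta e\|+M\|e\|\,\|\Delta x\|\big).$$

Near $\bar z$ we have $\kappa M\|e\|\le1/2$, so the last term can be absorbed on the left. Thus $\|\Delta x\|$ and $\|\Delta u\|$ are bounded by a multiple of $\|\Delta G\|$. So is $\|\Delta w\|$, because $w=c(x)+u-b$. $\square$

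Each step uses the value of $c$, the first derivatives of the data, and one projection onto $K$. The set $K$ need not be polyhedral, the point $\bar x$ need not be a local minimizer, and the step size does not depend on the regularity modulus.
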